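# On the Price of the Budget in Discrete Concave Maximization With Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of an unknown M♮-concave (gross substitutes) function of $N$ item types under a budget of $K$ units, when each round reveals one noisy function value. The guarantees of Oki and Sakaue (2024) become non-trivial after about $K^3N$ rounds. We show that for monotone objectives the correct threshold is $N\min\{K,N\}$, up to logarithmic factors. More precisely, for every fixed $\delta\in(0,1/4]$, the minimax regret against a $(1-\delta)$ fraction of the optimum is $\tilde\Theta(\sqrt{\min\{K,N\}\,NT})$ once the horizon $T$ exceeds this threshold. A polynomial-time algorithm attains this rate, and linear objectives already require it. For the exact benchmark, and without monotonicity, we give a second algorithm whose regret $O(N^3\log^2(2K)\sqrt T)$ depends on the budget only through its logarithm.

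## 1. Introduction

M♮-concave functions are a standard notion of concavity for indivisible goods (Murota 2003). On $\{0,1\}^N$ they are the gross substitutes valuations of economics (Kelso and Crawford 1982, Fujishige and Yang 2003). On the integer lattice they model resource allocation and network flows. The greedy algorithm maximizes them exactly when exact values are available.

In the bandit version of the problem, a learner chooses in each of $T$ rounds an allocation $x_t$ from a known set $\mathcal X\subseteq\mathbb Z_{\ge0}^N$. Every allocation uses at most $K$ units. The learner observes only
$$y_t=f(x_t)+\xi_t,$$
where $f:\mathcal X\to[0,1]$ is an unknown M♮-concave function and $\xi_t$ is noise. With $f^*=\max_{x\in\mathcal X}f(x)$, performance is measured by
$$\mathrm{Reg}_\delta(T)=(1-\delta)Tf^*-\mathbb E\sum_{t=1}^Tf(x_t).\tag{1}$$
We call $\mathrm{Reg}_0$ the exact regret.

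**The budget problem.** An optimal allocation may consist of $K$ units, each worth about $1/K$. Resolving one such contribution takes about $K^2$ samples. The greedy algorithm examines $KN$ marginal contributions, so its noisy version needs about $K^3N$ samples.

For a linear objective, one observation is informative about all the chosen items at once, and about $KN$ samples suffice. With substitutes, the chosen items interfere with one another in an unknown way, and every item added can change all remaining marginal values. To our knowledge, it has not been determined how much of the gap between $KN$ and $K^3N$ is unavoidable. Nor is it known whether a polynomial dependence on $K$ is needed when $K\gg N$.

**Existing results.** Oki and Sakaue (2024) introduced the problem. They proved simple regret $O(K^{3/2}\sqrt{N/T})$ and exact regret $O(KN^{1/3}T^{2/3})$. Both bounds are vacuous for $T\lesssim K^3N$.

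Pasteris et al. (2024) obtained the rate $\tilde O(\sqrt{KNT})$ for sum-max functions, against the weaker benchmark $(1-1/e)f^*$. Kupfer et al. (2020) showed that monotone gross substitutes can be maximized to within a factor $1-\delta$ in logarithmically many parallel rounds. Their algorithm uses many exact evaluations in each round.

**Our contributions.** Write $d=\min\{K,N\}$. For monotone $f$ and every fixed $\delta\in(0,1/4]$, we prove that the minimax value of (1) is
$$\tilde\Theta\big(\min\{T,\sqrt{dNT}\}\big)$$
for all $K$, $N$ and $T$ (Theorems 1 and 2). The upper bound is polynomial in $1/\delta$. It follows that $\tilde\Theta(dN)$ rounds are necessary and sufficient to bring the average exact regret below any small constant. This improves on $K^3N$ by a factor $K^2$ when $K\le N$, and replaces the polynomial dependence on $K$ by a polylogarithmic one when $K>N$.

The algorithm learns and adds items in large random blocks. It can only control marginal values averaged over the random block, whereas the analysis of the greedy algorithm needs the largest realized marginal value. The main step (Lemma 5) connects the two through a linear recursion for a $p$-norm of the marginal values.

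Section 4 treats the exact benchmark and non-monotone objectives, and proves $\mathrm{Reg}_0(T)=O(N^3\log^2(2K)\sqrt T)$. We do not determine the minimax exact regret; Section 5 states what remains open.

### 1.1 Assumptions and notations

Let $N,T\ge2$ and $K\ge1$, and let $[N]=\{1,\dots,N\}$. For $x\in\mathbb Z^N$ put $|x|=\sum_{j\in[N]}x(j)$. We treat the unused budget as an extra coordinate $x(0)=K-|x|$. The unit vectors are $e_1,\dots,e_N$, and $e_0=0$. Vector inequalities refer only to the coordinates in $[N]$.

1. *(Domain.)* We have $0\in\mathcal X\subseteq\{x\in\mathbb Z^N_{\ge0}:|x|\le K\}$, and $\mathcal X$ is given by a membership oracle.
2. *(M♮-concavity.)* Let $x,y\in\mathcal X$ and $i\in\{0,\dots,N\}$ satisfy $x(i)>y(i)$. Then some $j\in\{0,\dots,N\}$ with $x(j)<y(j)$ satisfies
$$f(x)+f(y)\le f(x-e_i+e_j)+f(y+e_i-e_j),\tag{2}$$
and both points on the right belong to $\mathcal X$.
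3. *(Noise.)* The $\xi_t$ are i.i.d., centered and $1$-sub-Gaussian.
4. *(Monotonicity.)* If $x\le y$ in $\mathcal X$, then $f(x)\le f(y)$.

Assumptions 1–3 form the model of Oki and Sakaue (2024), with the budget included in the domain. Their equivalence with the usual form of the exchange axiom follows from Murota and Shioura (1999, Theorem 4.2). Assumption 4 is customary for valuations and is not used in Section 4.

For $x\in\mathcal X$ and $j\in[N]$, let $x\oplus j=x+e_j$ if this point is in $\mathcal X$, and $x\oplus j=x$ otherwise. We say that $j$ is *accepted* or *rejected*, respectively. For a word $w$ over $[N]$, the point $x\oplus w$ is obtained by applying the letters from left to right. The word $j^\alpha$ consists of $\alpha$ copies of $j$. Marginal values are denoted by
$$\rho(j\mid x)=f(x\oplus j)-f(x),\qquad \bar\rho(x)=\max_{j\in[N]}\rho(j\mid x).$$
Finally, $L=\lfloor\log_2K\rfloor+1$, and $\tilde O,\tilde\Theta$ hide factors polylogarithmic in $N,K,T$.

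### 1.2 Other related works

Running a bandit algorithm inside each greedy step goes back to Streeter and Golovin (2008). Later work on submodular bandits includes Nie et al. (2022), Tajdini et al. (2024), Nikolaou and Terzi (2026), and Wan and Zhang (2026). These papers compare with $(1-1/e)f^*$ or with an approximately greedy solution, since the optimum is out of reach for general submodular functions.

Bandit convex optimization does not apply directly. An M♮-concave function has a concave extension, but the rounding that evaluates this extension depends on the unknown function. With exact values, scaling algorithms achieve a logarithmic dependence on the budget (Shioura 2004).

## 2. Consequences of the exchange property

This section collects three structural facts. Lemmas 1 and 3 are standard consequences of discrete concavity and matroid theory. Lemma 2 is a variant of the robustness theorem of Oki and Sakaue (2024, Theorem 3.1). We include proofs to keep the paper self-contained.

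**Lemma 1.** *Fix $x\in\mathcal X$ and $i\in\{0,\dots,N\}$. For a non-negative integer vector $z=(z_j)_{j\ne i}$, write $x[z]=x+\sum_{j\ne i}z_j(e_j-e_i)$. The set $\{z:x[z]\in\mathcal X\}$ is closed under decreasing coordinates. Moreover, if $z'\le z$ and $x[z+\mathbf 1_j]\in\mathcal X$, then*
$$f(x[z+\mathbf 1_j])-f(x[z])\le f(x[z'+\mathbf 1_j])-f(x[z']).$$

*Proof of Lemma 1.* Suppose $x[z']\in\mathcal X$, and apply (2) to the pair $x[z+\mathbf 1_j],\,x[z']$ at index $j$. The first point is smaller than the second only in coordinate $i$, so the exchange must use $i$. This gives the inequality and shows that $x[z]\in\mathcal X$. The case $z'=0$ proves the closure claim, which in turn shows that $x[z']\in\mathcal X$ always holds. $\square$

Taking $x=0$ and $i=0$ shows that $\mathcal X$ is down-closed. Together with Assumption 4, it gives
$$0\le\rho(j\mid y)\le\rho(j\mid x)\qquad\text{whenever }x\le y\text{ in }\mathcal X.\tag{3}$$

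**Lemma 2.** *Let $w$ be a word of length $H\ge K$, and let $s_k$ be the point obtained from $0$ by applying its first $k$ letters. Then*
$$f^*-f(0)\le\sum_{k=1}^H\bar\rho(s_{k-1}).$$

*Proof of Lemma 2.* Let $0=x^0\le x^1\le\dots\le x^r$ be the distinct points visited. We construct points $y^i\in\mathcal X$ with $y^i\ge x^i$, starting from a maximizer $y^0$, such that
$$f(y^i)-f(x^i)\le f(y^{i+1})-f(x^{i+1})+\bar\rho(x^i).\tag{4}$$
Write $x^{i+1}=x^i+e_a$. If $y^i\ge x^{i+1}$, take $y^{i+1}=y^i$. Otherwise $x^{i+1}(a)>y^i(a)$, and (2) gives an index $j$ with $x^{i+1}(j)<y^i(j)$ and
$$f(x^{i+1})+f(y^i)\le f(x^i+e_j)+f(y^i+e_a-e_j).$$
Take $y^{i+1}=y^i+e_a-e_j\ge x^{i+1}$. Then (4) holds because $f(x^i+e_j)\le f(x^i)+\bar\rho(x^i)$.

By (3), $f(y^r)-f(x^r)\le(K-r)\bar\rho(x^r)$. Summing (4) therefore gives
$$f^*-f(0)\le\sum_{i<r}\bar\rho(x^i)+(K-r)\bar\rho(x^r).$$
In the claimed bound, the accepted letters contribute the first term. Each of the $H-r\ge K-r$ rejected letters contributes at least $\bar\rho(x^r)$. $\square$

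**Lemma 3.** *Let $z=x\oplus ww'$ and $z'=x\oplus w\,o^\alpha w'$, where $w,w'$ are words and $o\in[N]$. Then $f(z')\ge f(z)-\alpha\bar\rho(x)$. If $z+\alpha e_o\in\mathcal X$, then $z'=z+\alpha e_o$.*

*Proof of Lemma 3.* Prepend to $w\,o^\alpha w'$ a word listing the units of $x$. Call a set of positions independent if its vector of letter counts lies in $\mathcal X$. This defines a matroid: $\mathcal X$ is down-closed, and Assumption 2 with $i=0$ gives the augmentation property. A position is accepted exactly when it is not spanned by the earlier positions.

Now delete the $\alpha$ inserted positions. Every other accepted position remains accepted, and the rank does not increase. Let $z''$ be the count vector of these other accepted positions. Then $x\le z''\le z'$, $z''\le z$, and $|z|-|z''|\le\alpha$. Monotonicity and (3) give
$$f(z')\ge f(z'')\ge f(z)-\alpha\bar\rho(x).$$

Suppose $z+\alpha e_o\in\mathcal X$. By down-closure, all inserted copies of $o$ are accepted. By induction along $w'$, and again by down-closure, the two runs then accept the same letters. $\square$

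## 3. Main results

We first describe a routine that finds a nearly optimal allocation, and analyze it one block at a time. We then turn it into a regret minimization algorithm and prove a matching lower bound.

### 3.1 A batched greedy algorithm

Fix an accuracy $\beta\in(0,1/3)$ and set
$$p=\frac{\ln N}{\beta},\qquad \ell=\left\lceil\frac{4p}{\beta}\right\rceil,\qquad \Lambda=1+\sqrt{2\ln T}.$$
Let $\bar Q$ be the smallest power of two that is at least $N/\beta$.

Block $b=1,2,\dots$ has size $P_b=2^{\lfloor(b-1)/\ell\rfloor}$, so the size doubles every $\ell$ blocks. Let $m$ be the first index with $P_1+\dots+P_m\ge K$. Then
$$P_b\le K\ \ (b\le m),\qquad \sum_{b\le m}P_b\le2K,\qquad m\le\ell L.$$
Block $b$ is divided into $Q_b=\min\{P_b,\bar Q\}$ slots, each holding $\alpha_b=P_b/Q_b$ units of one item.

---

**Algorithm 1** Batched greedy with $n$ rounds per block

Set $v_0=0$. For $b=1,\dots,m$, with $Q=Q_b$ and $\alpha=\alpha_b$:

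1. Let $D_1$ be uniform on $[N]$, and let $\eta=\sqrt{\ln N/(n\Lambda^2(1+N/Q))}$.
2. For $t=1,\dots,n$, draw $j_1,\dots,j_Q$ independently from $D_t$. Play $v_{b-1}\oplus j_1^\alpha\cdots j_Q^\alpha$, observe $y$, and set
$$\hat c_t(j)=(\Lambda-y)_+\frac{\#\{k:j_k=j\}}{Q\,D_t(j)},\qquad D_{t+1}(j)\propto D_t(j)e^{-\eta\hat c_t(j)}.$$
3. Choose $t\in[n]$ uniformly, draw fresh $j_1,\dots,j_Q$ from $D_t$, and set
$$v_b=v_{b-1}\oplus j_1^\alpha\cdots j_Q^\alpha\;1^{\alpha-1}2^{\alpha-1}\cdots N^{\alpha-1}.$$

Return $v_m$.

---

Step 2 is the exponential weights method of Auer et al. (2002). As in Pasteris et al. (2024), all slots share one distribution, which reduces the variance of the estimates.

The suffix in Step 3 is a word that offers $\alpha-1$ further units of every item. It lets us pass from the value of $\alpha$ units to the value of one unit. The suffix is empty when $\alpha=1$, and otherwise has length at most $N\alpha\le\beta P_b$.

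Each point $x\oplus j^\alpha$ can be computed by binary search. A round therefore takes time polynomial in $N$, $\log K$ and $1/\beta$.

### 3.2 Analysis of the batched greedy algorithm

Assume $mn\le T$. In Lemmas 4 and 5 we fix a block, condition on everything before it, and write $v=v_{b-1}$ and $v^+=v_b$. Define
$$u_t(o)=\frac1Q\sum_{k=1}^Q\mathbb E\big[f(v\oplus j_1^\alpha\cdots j_Q^\alpha)\,\big|\,j_k=o\big],$$
where the expectation is over independent draws from $D_t$. This is the value of placing item $o$ in a random slot. Also define
$$\varepsilon_b=3\Lambda\sqrt{(1+N/Q_b)\ln N/n}.$$

**Lemma 4.** *For every $o\in[N]$,*
$$\frac1n\sum_{t=1}^n\mathbb E\big[u_t(o)-\langle D_t,u_t\rangle\big]\le\varepsilon_b.$$

*Proof of Lemma 4.* Given the action $x$, we have
$$\mathbb E(\Lambda-y)_+=\Lambda-f(x)+\mathbb E(y-\Lambda)_+.$$
The last term lies between $0$ and $\int_{\Lambda-1}^\infty e^{-s^2/2}\,ds\le1/T$. Hence the conditional mean of $\hat c_t(j)$ exceeds $\Lambda-u_t(j)$ by an amount in $[0,1/T]$.

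Given the action, we also have $\mathbb E(\Lambda-y)_+^2\le\Lambda^2+1\le2\Lambda^2$. The count of item $j$ is binomial, with second moment at most $QD_t(j)+Q^2D_t(j)^2$. Thus
$$\mathbb E\sum_jD_t(j)\hat c_t(j)^2\le2\Lambda^2(1+N/Q).$$
For non-negative losses, exponential weights satisfies the standard inequality
$$\sum_t\big(\langle D_t,\hat c_t\rangle-\hat c_t(o)\big)\le\frac{\ln N}\eta+\frac\eta2\sum_{t,j}D_t(j)\hat c_t(j)^2.$$
Taking expectations bounds the quantity in the lemma by $2\Lambda\sqrt{(1+N/Q)\ln N/n}+1/T\le\varepsilon_b$. $\square$

To control the largest marginal value, we use the potential
$$R(x)=\Big(\sum_{o\in[N]}\rho(o\mid x)^p\Big)^{1/p}\ge\bar\rho(x).$$
By (3), $R$ is non-increasing in $x$. Put $\kappa=N^{-1/p}=e^{-\beta}$, and let
$$\theta_b=\frac{\mathbb Ef(v^+)-f(v)+Q_b\varepsilon_b}{P_b}.$$
Up to the learning error, $\theta_b$ is the expected gain per unit in the block.

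**Lemma 5.** *Every block satisfies*
$$\kappa R(v)\le\theta_b+2p\big(R(v)-\mathbb ER(v^+)\big).\tag{5}$$
*If $P_b=1$, then $\kappa R(v)\le\theta_b$.*

**Remark 1.** Inequality (5) says that a block either gains almost $R(v)$ per unit or reduces the potential. It amounts to a linear recursion for $R$ with contraction factor $1-\kappa/(2p)$, whatever the size of the block.

*Proof of Lemma 5.* If $P_b=1$, then $u_t(o)=f(v\oplus o)$. Lemma 4 gives $\rho(o\mid v)\le\theta_b$ for all $o$, and so $\kappa R(v)\le\theta_b$.

For (5), write $R=R(v)$ and assume $R>0$, since otherwise there is nothing to prove. Use the draws of Step 3 to define $z_q=v\oplus j_1^\alpha\cdots j_q^\alpha$, and put $z=z_{Q-1}$.

By down-closure and (3), the gain $f(s\oplus j^\alpha)-f(s)$ is non-increasing in $s$. The draws are i.i.d. given $D_t$, so the expected increments of $f(z_q)$ are non-increasing in $q$. Since $z_Q\le v^+$,
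$$\mathbb E[f(z_Q)-f(z)]\le\frac{\mathbb Ef(v^+)-f(v)}Q.\tag{6}$$

Fix $o\in[N]$. Let $z'$ be the point obtained by inserting $o^\alpha$ at a uniformly random one of the $Q$ slot boundaries of the word $j_1^\alpha\cdots j_{Q-1}^\alpha$. With $t$ the random index of Step 3, we have $\mathbb Ef(z')=\mathbb Eu_t(o)$ and $\mathbb Ef(z_Q)=\mathbb E\langle D_t,u_t\rangle$. Lemma 4 and (6) yield
$$\mathbb E[f(z')-f(z)]\le\alpha\theta_b.\tag{7}$$

Let $E_o$ be the event $v^++e_o\in\mathcal X$. On $E_o$, down-closure shows that all $\alpha-1$ copies of $o$ in the suffix were accepted. Thus $v^+\ge z+(\alpha-1)e_o$ and $z+\alpha e_o\in\mathcal X$. Lemma 3 and (3) give
$$f(z')-f(z)=f(z+\alpha e_o)-f(z)\ge\alpha\rho(o\mid v^+).$$
Outside $E_o$, Lemma 3 gives $f(z')-f(z)\ge-\alpha R$. Combining both cases with (7), we obtain
$$\mathbb E\big[(\rho(o\mid v^+)+R)\mathbf 1_{E_o}\big]\le\theta_b+R.\tag{8}$$

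We next pass to $p$-th powers. Write $\rho_o=\rho(o\mid v)$. The function $s\mapsto s^p/(s+R)$ is increasing, since $p\ge1$. Also $\rho(o\mid v^+)\le\rho_o$, and $\rho(o\mid v^+)=0$ outside $E_o$. Therefore
$$\rho(o\mid v^+)^p\le\frac{\rho_o^p}{\rho_o+R}\,\big(\rho(o\mid v^+)+R\big)\mathbf 1_{E_o}.$$
Take expectations, apply (8), and sum over $o$:
$$\mathbb ER(v^+)^p\le(\theta_b+R)\sum_o\varphi(\rho_o^p),\qquad\varphi(s)=\frac{s}{s^{1/p}+R}.$$
The function $\varphi$ is concave. Indeed, it equals $ab/(a+b)$ with $a=s^{1-1/p}$ and $b=s/R$, and $ab/(a+b)$ is jointly concave and non-decreasing. Hence
$$\sum_o\varphi(\rho_o^p)\le N\varphi(R^p/N)=\frac{R^p}{(1+\kappa)R}.$$
Jensen's inequality and the bound $s^{1/p}\le1+(s-1)/p$ now give
$$\mathbb ER(v^+)\le R\left(\frac{\theta_b+R}{(1+\kappa)R}\right)^{1/p}\le R+\frac{\theta_b-\kappa R}{p(1+\kappa)}.$$
Rearranging, and using $1+\kappa\le2$ and $R(v^+)\le R$, proves (5). $\square$

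We now add up the blocks. Define the known quantity
$$\Gamma=3\Lambda\sqrt{m\ln N}\sum_{b=1}^m\sqrt{Q_b(Q_b+N)},$$
and note that $\Gamma\ge m\ge1$.

**Lemma 6.** *After $\tau=mn\le T$ rounds, Algorithm 1 returns a point with*
$$\mathbb Ef(v_m)\ge(1-3\beta)f^*-\Gamma/\sqrt\tau.$$
*Moreover, $\Gamma=\tilde O(\beta^{-2}\sqrt{KN})$ if $K\le N$, and $\Gamma=\tilde O(\beta^{-4}N)$ for every $K$.*

*Proof of Lemma 6.* Expectations are now unconditional. Call the blocks of size $2^s$ *epoch $s$*, and define
$$W_s=\sum_{b\in\text{epoch }s}P_b\,\mathbb ER(v_{b-1}),\qquad G_s=\sum_{b\in\text{epoch }s}P_b\,\mathbb E\theta_b.$$
Let $W=\sum_sW_s$ and $G=\sum_sG_s$. The definition of $\theta_b$ gives
$$G=\mathbb Ef(v_m)-f(0)+\Gamma/\sqrt\tau.\tag{9}$$

Concatenate the words used in Step 3. The result has at least $K$ letters. Block $b$ contributes at most $(1+\beta)P_b$ of them, each applied at a point above $v_{b-1}$. Lemma 2 gives
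$$f^*-f(0)\le(1+\beta)W.\tag{10}$$

By Lemma 5, $\kappa W_0\le G_0$. For $s\ge1$, let $r_s$ be the expected potential at the start of epoch $s$. Summing (5) over the epoch gives
$$\kappa W_s\le G_s+2p\,2^sr_s.$$
Epoch $s-1$ contains $\ell$ blocks, each starting with expected potential at least $r_s$. Thus $W_{s-1}\ge\ell2^{s-1}r_s$, and
$$\kappa W_s\le G_s+\frac{4p}{\ell}W_{s-1}\le G_s+\beta W_{s-1}.$$
Summing over $s$ and using $\kappa\ge1-\beta$ yields $(1-2\beta)W\le G$. With (10), this gives $G\ge(1-3\beta)(f^*-f(0))$. The first claim follows from (9) and $f(0)\ge0$.

It remains to bound $\Gamma$. We have $m\le\ell L=\tilde O(\beta^{-2})$. If $K\le N$, then $Q_b+N\le2N$ and $\sum_b\sqrt{Q_b}\le\sqrt{2mK}$, so
$$\Gamma\le6\Lambda m\sqrt{KN\ln N}.$$
In general $Q_b\le2N/\beta$ and $Q_b+N\le3N/\beta$, so
$$\Gamma\le8\Lambda m^{3/2}N\sqrt{\ln N}/\beta.\qquad\square$$

### 3.3 Minimax regret

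A round of Algorithm 1 costs at most $f^*$, so the right amount of exploration depends on the unknown optimum. Lemma 6 shows how to estimate its scale: an observed average reward, plus the algorithm's own error guarantee, serves as an upper estimate of $f^*$. Wang (2022) uses this device to make non-optimistic bandit algorithms report optimistic values. Here it justifies a stopping rule.

---

**Algorithm 2** Doubling with a reward test

Set $\beta=\delta/12$ and $B=\Gamma\sqrt{T/\delta}$. For phases $i=0,1,2,\dots$, until $T$ rounds have elapsed:

1. Run Algorithm 1 with $n=2^i$. This takes $\tau_i=m2^i$ rounds.
2. Play its output $\tau_i$ times, and let $Y_i$ be the sum of these observations.
3. If $Y_i\ge2B$, run Algorithm 1 afresh with $n=2^i$, and commit to the new output for all remaining rounds.

---

**Theorem 1.** *Under Assumptions 1–4, for every $\delta\in(0,1/4]$, Algorithm 2 satisfies $\mathrm{Reg}_\delta(T)\le323\,\Gamma\sqrt{T/\delta}$. In particular,*
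$$\mathrm{Reg}_\delta(T)=\begin{cases}\tilde O\big(\delta^{-5/2}\sqrt{KNT}\big)&\text{if }K\le N,\\[2pt] \tilde O\big(\delta^{-9/2}N\sqrt T\big)&\text{for every }K.\end{cases}$$

*Proof of Theorem 1.* We may assume $f^*>0$.

We first bound the regret before commitment. Let $i_0$ be the first index with $\tau_{i_0}f^*\ge16B$. Since $\tau_0=m\le B$, we have $\tau_{i_0}f^*\le32B$.

Consider a phase $i\ge i_0$ whose first two steps fit within the horizon. Then
$$\Gamma/\sqrt{\tau_i}\le\Gamma\sqrt T/\tau_i\le B/\tau_i\le f^*/16.$$
Since $3\beta\le1/16$, Lemma 6 bounds the expected optimality gap of the output by $f^*/8$. By Markov's inequality, the output has value at least $f^*/4$ with probability at least $5/6$. In that case $Y_i$ has conditional mean at least $4B$ and variance at most $T$. Chebyshev's inequality then bounds the probability of $Y_i<2B$ by $T/(4B^2)\le1/16$. The test therefore fails with probability at most $1/4$, conditionally on the earlier phases.

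Let $I$ be the last phase begun. We have shown that $\Pr(I\ge i_0+r)\le4^{-r}$, so $\mathbb E\tau_I\le2\tau_{i_0}$. At most $5\tau_I$ rounds precede commitment. Their expected regret is at most $10\tau_{i_0}f^*\le320B$.

Now suppose the algorithm commits in a phase $i$ with $\tau_if^*\ge B$. Apply Lemma 6 to the fresh run. The expected regret per remaining round is at most $\Gamma/\sqrt{\tau_i}-3\delta f^*/4$. Furthermore,
$$\frac{T\Gamma}{\sqrt{\tau_i}}\le\sqrt{B\cdot\delta Tf^*}\le\frac B2+\frac{\delta Tf^*}2.$$
The expected regret after such a commitment is thus at most $B/2$.

Finally, a phase with $\tau_if^*<B$ passes the test with probability at most $\tau_i/B^2$, by Chebyshev's inequality. Commitment in these phases contributes at most
$$\sum_{i:\,\tau_if^*<B}\frac{\tau_i}{B^2}\,Tf^*\le\frac{2T}B\le2B.$$
Adding the three contributions proves the theorem. $\square$

The matching lower bound uses the usual construction with several independent bandit tasks (Auer et al. 2002, Cohen et al. 2017). We verify that it applies to the benchmark in (1).

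**Theorem 2.** *For all $N,K,T$ there is a domain $\mathcal X$ with the following property. For every algorithm, some monotone linear $f:\mathcal X\to[0,1]$ satisfying Assumptions 1–4, with standard Gaussian noise, gives*
$$\mathrm{Reg}_\delta(T)\ge\tfrac1{80}\min\{T,\sqrt{dNT}\}\qquad\text{for all }\delta\in[0,1/4].$$

*Proof of Theorem 2.* Let $k=\min\{K,\lfloor N/2\rfloor\}$ and $q=\lfloor N/k\rfloor\ge2$. Then $k\ge d/3$ and $kq\ge N/2$. Form $k$ disjoint groups of $q$ items. Let $\mathcal X$ consist of the sets with at most one item from each group and no other items.

Choose one good item uniformly and independently in each group. Let $f(x)$ be $\lambda$ times the number of good items in $x$, where
$$\lambda=\min\big\{1/k,\ \tfrac14\sqrt{q/T}\big\}.$$
This is a linear function on the independent sets of a matroid, so it is M♮-concave. Also $f^*=k\lambda\le1$.

Fix one group, and fix the good items of all other groups. Let $\mathbb P_u$ be the law of the interaction when $u$ is the good item of this group. Let $\mathbb P_0$ be the law when this group has no good item. If $T_u$ counts the rounds in which $u$ is chosen, then $\mathrm{KL}(\mathbb P_0\|\mathbb P_u)=\lambda^2\mathbb E_0T_u/2$. Pinsker's inequality and $\sum_uT_u\le T$ give
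$$\frac1q\sum_u\mathbb E_uT_u\le\frac Tq+\frac{T\lambda}2\sqrt{\frac Tq}\le\frac{5T}8.$$
Summing over the groups, the expected total reward is at most $5Tf^*/8$ on average over the instances. On some instance, therefore,
$$\mathrm{Reg}_\delta(T)\ge\frac{Tk\lambda}8=\frac18\min\Big\{T,\tfrac14\sqrt{k^2qT}\Big\}.$$
The claim follows from $k^2q\ge dN/6$. $\square$

**Remark 2.** Since $\mathrm{Reg}_0(T)\le\delta T+\mathrm{Reg}_\delta(T)$, optimizing $\delta$ in Theorem 1 also bounds the exact regret. The result is $\tilde O((KN)^{1/7}T^{6/7})$ for $K\le N$, and $\tilde O(N^{2/11}T^{10/11})$ for every $K$. By Theorem 2, the exact regret can be at least $T/80$ whenever $T\le dN$. Hence the horizon needed for any fixed average regret below $1/80$ is $\tilde\Theta(dN)$.

## 4. Exact regret with large budgets

We now drop Assumption 4 and take $\delta=0$. We show that the budget still costs only logarithmic factors, although with a larger power of $N$.

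For distinct $i,j\in\{0,\dots,N\}$, define
$$\mathcal A_{ij}(x)=\mathcal X\cap\big\{x+a(e_j-e_i):a\in\{0,1,2,4,\dots,2^{L-1}\}\big\},$$
and let $g_{ij}(x)=\max_{x'\in\mathcal A_{ij}(x)}f(x')-f(x)\ge0$. These few points already account for the optimality gap, up to a logarithmic factor.

**Lemma 7.** *For every $x\in\mathcal X$, we have $f^*-f(x)\le2L\sum_{i\ne j}g_{ij}(x)$.*

*Proof of Lemma 7.* Fix $i$ and use the notation of Lemma 1. By that lemma, for every feasible $x[z]$,
$$f(x[z])-f(x)\le\sum_{j\ne i}\big(f(x+z_j(e_j-e_i))-f(x)\big)\le2\sum_{j\ne i}g_{ij}(x).\tag{11}$$
For the second inequality, note that $f$ is concave along each of these lines. Rounding a step down to a power of two therefore retains at least half of any positive gain.

Let $y\in\mathcal X$ satisfy $h=x(i)-y(i)>0$. Starting from the pair $(x,y)$, apply (2) at index $i$ a total of $\lceil h/2\rceil$ times, each time to the pair just obtained. This is possible because each exchange reduces the difference in coordinate $i$ by two. We reach a pair $(x[z],y')$, and (11) gives
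$$f(y)-f(y')\le f(x[z])-f(x)\le2\sum_{j\ne i}g_{ij}(x).\tag{12}$$
Here $x(i)-y'(i)=\lfloor h/2\rfloor$. Every other coordinate $j$ that changed satisfies $y'(j)\ge x(j)$, because it was decreased only while it exceeded the corresponding coordinate of the first point.

Start with $y$ a maximizer and repeat this operation, keeping $x$ fixed and replacing $y$ by $y'$. Each index $i$ is used at most $L$ times. At the end, $y(i)\ge x(i)$ for all $i\in\{0,\dots,N\}$. Both vectors have coordinate sum $K$, so $y=x$. Summing (12) proves the lemma. $\square$

Lemma 7 shows that an exact search along a random pair $(i,j)$ reduces the expected gap by at least the fraction
$$\gamma=\frac1{2LN(N+1)}.$$
We combine this fixed contraction with geometrically growing batches. Cassel and Koren (2021) and Wang (2022) use the same scheme for inexact gradient methods.

---

**Algorithm 3** Random exchange search

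Start at $x=0$, and let $H=\lceil1/\gamma\rceil$. For epochs $s=0,1,2,\dots$, perform the following stage $H$ times:

1. Choose an ordered pair of distinct indices $(i,j)$ uniformly.
2. Run the MOSS bandit algorithm on the arms $\mathcal A_{ij}(x)$ for $2^s$ rounds.
3. Replace $x$ by the action played in a uniformly random one of these rounds.

---

On $k$ arms with means in $[0,1]$ and $1$-sub-Gaussian noise, MOSS has expected regret at most $39\sqrt{kn}+k$ over $n$ rounds (Lattimore and Szepesvári 2020, Theorem 9.1). Its regret is also at most $n$, and hence at most $40\sqrt{kn}$.

**Theorem 3.** *Under Assumptions 1–3, Algorithm 3 satisfies $\mathrm{Reg}_0(T)=O(N^3L^2\sqrt T)$ for every $T$.*

*Proof of Theorem 3.* Let $\zeta_s=40\sqrt{(L+1)/2^s}$. By the MOSS bound and Lemma 7, a stage of epoch $s$ moves $x$ to a point $x^+$ with
$$\mathbb E[f^*-f(x^+)\mid x]\le(1-\gamma)(f^*-f(x))+\zeta_s.\tag{13}$$
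Let $a_s$ be the expected gap at the start of epoch $s$. Iterating (13) gives $a_{s+1}\le a_s/e+\zeta_s/\gamma$. Since $a_0\le1$ and $\sqrt2(1+3/e)<3$, induction yields $a_s\le3\zeta_s/\gamma$. Every stage of epoch $s$ therefore ends with expected gap at most $4\zeta_s/\gamma$.

By Step 3, this expected gap equals the average expected regret per round of the stage. Epoch $s$ thus has regret at most $160H\sqrt{(L+1)2^s}/\gamma$. The same bound holds for an unfinished epoch, because every round has non-negative exact regret.

If $T\ge H$, the last epoch begun satisfies $2^s\le2T/H$. The total regret is then
$$O\big(\gamma^{-1}\sqrt{HLT}\big)=O(N^3L^2\sqrt T).$$
If $T<H$, the regret is at most $T\le\sqrt{HT}$, which satisfies the same bound. $\square$

## 5. Concluding remarks

For monotone M♮-concave objectives and any fixed $\delta\in(0,1/4]$, we determined the minimax regret against $(1-\delta)f^*$, up to logarithmic factors, in all three of $K$, $N$ and $T$. At this accuracy, unknown substitution effects cost only logarithmic factors beyond the lower bound for linear rewards. For the exact benchmark, we found the horizon at which learning becomes possible, and showed that the budget need only enter through its logarithm.

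The minimax exact regret at long horizons remains open. Theorem 2 gives the lower bound $\Omega(\sqrt{dNT})$, but Theorem 1 deteriorates as $\delta\to0$, and Theorem 3 has a larger polynomial factor. A second question is whether Theorem 1 holds without monotonicity. The obstacle lies in (8): a rare, very negative marginal value could lower an item's average value without making a reduction of the potential likely.
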